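# A Short Convergence Proof for DCA-Like and its Accelerated Version

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Le Thi, Le, Phan and Tran on DCA-Like, a variant of the difference of convex functions algorithm (DCA). The theorem says that, under the Kurdyka–Łojasiewicz (KL) assumption, bounded iterates converge to a critical point at a rate determined by the KL exponent. The proof rests on two observations. A change of desingularizing function moves the KL estimate from the end of a step to its beginning. Truncating the distance to a limit point then removes the need to keep the iterates in the KL neighborhood. Convergence and the rates follow directly, with no trapping induction, uniformized KL property, two-step recursion or Cauchy argument. The results for the accelerated version follow in a few more lines.

## 1. Introduction

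This work concerns DCA-Like, the method designed by Le Thi et al. (2018; 2021) for the problem

$$
\min_{x\in X}\Big\{F(x)=f(x)+\sum_{i=1}^m h_i(g_i(x_i))\Big\}. \tag{1}
$$

Here $X\subset\mathbb R^n$ is nonempty, closed and convex, $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, and each $g_i$ is a finite convex function of a block $x_i$ of $x$. Each $h_i$ is concave and nondecreasing. It is understood to be finite on an open interval containing $[g_i(x_i),+\infty)$ for every $x\in X$. Two families of examples motivate the model.

- Sparse learning leads to $g_i=|\cdot|$ with a concave penalty $h_i$.
- The t-SNE visualization method leads to squared distances $g_i$, with $h_i(t)$ a multiple of $\log(1+t)$. The blocks then overlap, which makes no difference below.

*Paper's contribution.* The main theorem of Le Thi et al. (2018), their Theorem 2, gives convergence of the whole sequence of iterates under the KL assumption, together with rates for the iterates and the objective values. We prove it in full from textbook facts.

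The most economical earlier treatment of such theorems that we know is that of Lewis & Tian (2023). It uses three separate arguments: one to make the KL inequality available at all late iterates, one for convergence, and one for the sublinear rate.

We replace them with a single inequality. Let $r_k$ be the objective gap at iteration $k$, and let $\psi$ be the desingularizing function at a limit point $x^*$. For a suitable constant $b$, the function $\Psi(t)=\sqrt{8t}+2b\,\psi(t/2)$ satisfies

$$
\Psi'(r_k)\sqrt{r_k-r_{k+1}}\ \ge\ 1
$$

at every late step that ends within a distance $\rho$ of $x^*$. It follows that, for a constant $a$, the sequence

$$
\min\{\|x^k-x^*\|,\rho\}-a\Psi(r_k)
$$

is nondecreasing, wherever the iterates go. It tends to zero along a subsequence, so it is nonpositive. This proves convergence and bounds the distance to the limit at the same time. Squaring the first inequality gives the rates.

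Section 2 recalls the definitions and the earlier proofs. Sections 3 and 4 state the results for DCA-Like and its accelerated version, numbered as in Le Thi et al. (2018), and Section 5 concludes. Complete proofs are in the supplement at the end, where Part B proves the main theorem.

## 2. Overview of DC programming and the KL technique

A DC program minimizes a difference $G-H$ of convex functions. A point $u$ is *critical* if $\partial G(u)\cap\partial H(u)\ne\emptyset$. For a closed convex set $\Omega$, we write $\chi_\Omega$ for its indicator function. Its normal cone at $u\in\Omega$ is

$$
N_\Omega(u)=\{\nu:\langle\nu,u'-u\rangle\le0\ \text{ for all }u'\in\Omega\}.
$$

A finite convex function on an open convex set is locally Lipschitz. Its subdifferential there is nonempty and locally bounded, and has closed graph (Rockafellar, 1970).

Let $\partial^L\sigma$ denote the limiting subdifferential of a lower semicontinuous function $\sigma$. We only need that $\partial^L\sigma(u)$ contains every $y$ satisfying $\sigma(u')\ge\sigma(u)+\langle y,u'-u\rangle+o(\|u'-u\|)$. In particular, if $p$ is differentiable at $u\in\Omega$, then

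$$
\nabla p(u)+N_\Omega(u)\subset\partial^L(p+\chi_\Omega)(u). \tag{2}
$$

A *desingularizing function* is a continuous concave function $\psi:[0,\varepsilon)\to[0,\infty)$ with $\psi(0)=0$ and with a continuous positive derivative on $(0,\varepsilon)$. The function $\sigma$ has the *KL property* at $u^*\in\operatorname{dom}\partial^L\sigma$ (Attouch et al., 2010) if, for some such $\psi$,

$$
\psi'(\sigma(u)-\sigma(u^*))\,\operatorname{dist}(0,\partial^L\sigma(u))\ge1 \tag{3}
$$

for all $u$ near $u^*$ with $0<\sigma(u)-\sigma(u^*)<\varepsilon$.

Convergence proofs based on (3) start from two bounds, isolated by Attouch et al. (2013). The step length $d_k=\|x^{k+1}-x^k\|$ is $O(\sqrt{r_k-r_{k+1}})$, and there is a subgradient of norm $O(d_k)$ at the end of the step. The earlier proofs then go through three stages.

(i) *Localization.* One shows that (3) applies at all late iterates. Attouch et al. (2013) trap the iterates in a ball by induction. Bolte et al. (2014) and Lewis & Tian (2023) instead make (3) uniform over the compact set of limit points.

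(ii) *Convergence.* One derives $d_k^2\le Md_{k-1}(\psi(r_k)-\psi(r_{k+1}))$ and separates the two steps by the arithmetic–geometric mean inequality. The sequence is then Cauchy, and a tail sum bounds its distance to the limit.

(iii) *Rates.* For $\psi(t)=ct^{1-\theta}$, one solves the implicit recursion $r_k-r_{k+1}\ge\gamma r_{k+1}^{2\theta}$. Frankel et al. (2015) use a case analysis that goes back to Attouch & Bolte (2009), while Lewis & Tian (2023) use an induction.

These devices remain in use in recent work, such as Bento et al. (2024) and Tao (2026).

## 3. DCA-Like

Put $g(x)=(g_1(x_1),\dots,g_m(x_m))$ and

$$
\Omega=\{(x,z):x\in X,\ g(x)\le z\},\qquad p(x,z)=f(x)+\sum_{i=1}^mh_i(z_i).
$$

The set $\Omega$ is closed and convex. Le Thi et al. lift (1) to

$$
\min_{(x,z)}\ \{\varphi(x,z)=p(x,z)+\chi_\Omega(x,z)\}. \tag{4}
$$

For $\mu\ge L$, this is a DC program with $G_\mu=\frac\mu2\|x\|^2+\chi_\Omega$ and $H_\mu=\frac\mu2\|x\|^2-p$. A point $(x,z)\in\Omega$ is critical exactly when

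$$
(-\nabla f(x),\xi)\in N_\Omega(x,z)\quad\text{for some }\xi\text{ with }\xi_i\in\partial(-h_i)(z_i). \tag{5}
$$

Iteration $k$ minimizes the following model, built at a base point $v^k\in X$:

$$
U_k(x,z)=F(v^k)+\langle\nabla f(v^k),x-v^k\rangle-\langle\xi^k,z-g(v^k)\rangle+\frac{\mu_k}2\|x-v^k\|^2 .
$$

We write $u^k=(x^k,g(x^k))$, so that $\varphi(u^k)=F(x^k)$.

**Algorithm 1 (DCA-Like).** Fix $x^0\in X$, $\eta>1$, $0<\delta<1$ and $\mu_0>0$. For $k=0,1,\dots$:

1. Set $v^k=x^k$.
2. Pick $\xi_i^k\in\partial(-h_i)(g_i(v_i^k))$. If $k>0$, set $\mu_k=\max\{\mu_0,\delta\mu_{k-1}\}$.
3. Let $x^{k+1}$ minimize $U_k(x,g(x))$ over $x\in X$.
4. While $F(x^{k+1})>U_k(u^{k+1})$, multiply $\mu_k$ by $\eta$ and redo step 3.

**Remark 1.**

- Le Thi et al. write the test in step 4 in terms of $H_{\mu_k}$. Expanding the squares gives the form above. A starting point outside $X$ only shifts the indices, because $x^1\in X$.
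- Since $\xi^k\le0$, the problem in step 3 is strongly convex and has a unique solution.
- By the descent lemma for $f$ and the concavity of the $h_i$, we have $p\le U_k$ on $\Omega$ as soon as $\mu_k\ge L$. So $\mu_k$ is increased only while it is below $L$. Hence the loop ends, and $\mu_0\le\mu_k\le\bar\mu:=\max\{\mu_0,\eta L\}$.

### 3.1. Convergence analysis of DCA-Like

The first theorem collects the basic descent properties. Its proof is routine and is included to keep the paper self-contained.

**Theorem 1.** *The iterates of Algorithm 1 have the following properties.*

*(i) $F(x^k)-F(x^{k+1})\ge\frac{\mu_k}2\|x^{k+1}-x^k\|^2$.*

*(ii) If $\{F(x^k)\}$ is bounded below, for instance if $\inf\varphi>-\infty$, then $\sum_k\|x^{k+1}-x^k\|^2<\infty$.*

*(iii) Under the same condition, every limit point of $\{u^k\}$ is critical for (4).*

We now state the main theorem. As usual, linear convergence means an error $O(q^k)$ with $q<1$.

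**Theorem 2.** *Let each $h_i$ have a locally Lipschitz derivative, and let $\varphi$ have the KL property on $\operatorname{dom}\partial^L\varphi$. If the iterates $x^k$ of Algorithm 1 are bounded, then they converge to a point $x^*$, and $u^*=(x^*,g(x^*))$ is critical for (4).*

*Suppose in addition that $\psi(t)=ct^{1-\theta}$ at $u^*$, where $c>0$ and $\theta\in[0,1)$. Put $\varphi^*=F(x^*)$.*

*(i) For $\theta=0$, we have $x^k=x^*$ and $\varphi(u^k)=\varphi^*$ for all large $k$.*

*(ii) For $0<\theta\le1/2$, both $x^k\to x^*$ and $\varphi(u^k)\to\varphi^*$ linearly.*

*(iii) For $1/2<\theta<1$,*

$$
\|x^k-x^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big),\qquad \varphi(u^k)-\varphi^*=O\big(k^{-\frac1{2\theta-1}}\big).
$$

The original statement also assumes $\inf\varphi>-\infty$, which is not needed.

**Remark 2.**

- The saving does not depend on the special form of (1). After the two standard bounds of Step 1, the proof uses only the triangle inequality, $r_k\downarrow0$, and the KL property at one limit point. It therefore applies to the abstract descent sequences of Attouch et al. (2013), and in the metric setting of Lewis & Tian (2023).
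- Several ingredients are known. When the KL estimate holds at the beginning of a step, telescoping by concavity is Łojasiewicz's argument in the discrete form of Absil et al. (2005). Frankel et al. (2015) derive rates in that situation as we do in Step 4. Splitting cases by the ratio of consecutive terms is the device of stage (iii) above.
- Distance bounds that combine $\psi$ with a square root appear in Frankel et al. (2015) and Rinaldi & Zeffiro (2020). The exponent $\max\{\theta,1/2\}$ also arises when the KL property is passed to the forward–backward envelope (Themelis et al., 2018).
- We have not found two features of the proof in earlier work. One is to split cases at the outset, for an arbitrary $\psi$, so that the same inequality replaces stages (ii) and (iii). The other is the truncation that removes stage (i).

## 4. Accelerated DCA-Like

The accelerated method keeps an extrapolated point, given by $w^0=x^0$ and

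$$
w^{k+1}=x^{k+1}+\frac{t_k-1}{t_{k+1}}(x^{k+1}-x^k),\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2 .
$$

**Algorithm 2 (ADCA-Like).** Run Algorithm 1 with step 1 replaced by the following rule. Set $v^k=w^k$ if $w^k\in X$ and $F(w^k)\le F(x^k)$, and set $v^k=x^k$ otherwise.

### 4.1. Convergence analysis of accelerated DCA-Like

We use only that $v^k\in X$ and $F(v^k)\le F(x^k)$, so the choice of $\{t_k\}$ plays no role.

**Theorem 3.** *Theorem 1 holds for Algorithm 2, with $\|x^{k+1}-v^k\|$ in place of $\|x^{k+1}-x^k\|$.*

The inequality behind Theorem 2 involves only objective values, so the rates for these values carry over.

**Theorem 4.** *Let each $h_i$ have a locally Lipschitz derivative. Let $\varphi$ have the KL property on $\operatorname{dom}\partial^L\varphi$ with $\psi(t)=ct^{1-\theta}$, for a fixed $\theta\in[0,1)$. If the iterates of Algorithm 2 are bounded, then $\varphi(u^k)$ converges to a limit $\varphi^*$ at the rate given in Theorem 2 (i)–(iii).*

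## 5. Conclusions

We have reproved the four convergence theorems of Le Thi et al. (2018). In earlier KL proofs, the fact that the small subgradient lies at the end of each step is an obstacle: it produces a two-step recursion and an implicit rate recursion. Passing from $\psi$ to $\Psi$ removes both. The same fact then becomes useful, because only a step that ends inside the KL ball can decrease the truncated distance to its center.

## Supplement: proofs

### A. Proof of Theorems 1 and 3

Since $\xi^k\le0$, the model $U_k$ is nondecreasing in $z$. Hence $u^{k+1}$ minimizes $U_k$ over $\Omega$, and

$$
\nu^k:=-\nabla U_k(u^{k+1})=\big(-\nabla f(v^k)-\mu_k(x^{k+1}-v^k),\ \xi^k\big)\in N_\Omega(u^{k+1}). \tag{6}
$$

Expand the quadratic $U_k$ around $u^{k+1}$ and evaluate it at $(v^k,g(v^k))\in\Omega$. The linear term is nonnegative by (6), so

$$
F(x^k)\ge F(v^k)=U_k(v^k,g(v^k))\ge U_k(u^{k+1})+\frac{\mu_k}2\|x^{k+1}-v^k\|^2 .
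$$

The backtracking test ensures $U_k(u^{k+1})\ge F(x^{k+1})$, which proves (i). Summing over $k$ and using $\mu_k\ge\mu_0$ gives (ii).

For (iii), let $x^{k+1}\to x^*$ along a subsequence. By (ii), $v^k\to x^*$ along it. Along a further subsequence, $\xi^k$ tends to some $\xi$ with $\xi_i\in\partial(-h_i)(g_i(x_i^*))$. Since $\mu_k\le\bar\mu$, passing to the limit in (6) gives (5) at $(x^*,g(x^*))$. ∎

### B. Proof of Theorem 2

Let $x^*$ be a limit point of $\{x^k\}$, and put

$$
r_k=F(x^k)-F(x^*),\qquad s_k=\sqrt{r_k-r_{k+1}} .
$$

By Theorem 1 and the continuity of $F$ on $X$, we have $r_k\downarrow0$, and $u^*=(x^*,g(x^*))$ is critical. By (5) and (2), $0\in\partial^L\varphi(u^*)$, so the KL property holds at $u^*$.

**Step 1: the two standard bounds.** There are constants $a,b>0$ such that

$$
\|x^{k+1}-x^k\|\le a\,s_k,\qquad \operatorname{dist}(0,\partial^L\varphi(u^{k+1}))\le b\,s_k . \tag{7}
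$$

The first bound follows from Theorem 1(i), with $a=\sqrt{2/\mu_0}$. For the second, (2) and (6) show that $\partial^L\varphi(u^{k+1})$ contains

$$
\nabla p(u^{k+1})+\nu^k=\nabla p(u^{k+1})-\nabla p(u^k)-\mu_k(x^{k+1}-x^k,0).
$$

The map $x\mapsto\nabla p(x,g(x))$ is locally Lipschitz on $X$, so it has a Lipschitz constant $\ell$ on the compact closure of the iterates. Take $b=a(\ell+\bar\mu)$.

If some $r_k$ is zero, then (7) makes the sequence constant from that index on, and every claim holds. Assume from now on that all $r_k$ are positive. By (3), (7) and the continuity of $g$, there are $\rho>0$ and $N$ such that $r_N<\varepsilon$ and

$$
b\,s_k\,\psi'(r_{k+1})\ge1\qquad\text{if }k\ge N\text{ and }\|x^{k+1}-x^*\|<\rho. \tag{8}
$$

**Step 2: from $r_{k+1}$ to $r_k$.** Define the desingularizing function

$$
\Psi(t)=\sqrt{8t}+2b\,\psi(t/2),\qquad\text{with}\qquad\Psi'(t)=\sqrt{2/t}+b\,\psi'(t/2).
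$$

Then

$$
s_k\,\Psi'(r_k)\ge1\qquad\text{if }k\ge N\text{ and }\|x^{k+1}-x^*\|<\rho. \tag{9}
$$

Indeed, one of the two terms in $r_k=s_k^2+r_{k+1}$ is at least $r_k/2$. If it is $s_k^2$, then $s_k\sqrt{2/r_k}\ge1$. If it is $r_{k+1}$, then $b\,s_k\,\psi'(r_k/2)\ge1$ by (8), because $\psi'$ is nonincreasing.

**Step 3: convergence.** Let $D_k=\min\{\|x^k-x^*\|,\rho\}$. For every $k\ge N$,

$$
D_k-D_{k+1}\le a\big(\Psi(r_k)-\Psi(r_{k+1})\big).
$$

If $D_{k+1}=\rho$, the left side is nonpositive and the right side is nonnegative. Otherwise (9) applies. The triangle inequality with (7), then (9), then the concavity of $\Psi$ give

$$
D_k-D_{k+1}\le a\,s_k\le a\,\Psi'(r_k)\,s_k^2\le a\big(\Psi(r_k)-\Psi(r_{k+1})\big).
$$

Thus $D_k-a\Psi(r_k)$ is nondecreasing for $k\ge N$. It tends to zero along a subsequence, so it is nonpositive. Since $a\Psi(r_k)<\rho$ eventually, we obtain

$$
\|x^k-x^*\|\le a\,\Psi(r_k)\qquad\text{for all large }k. \tag{10}
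$$

In particular, $x^k\to x^*$.

**Step 4: rates.** Now (8) and (9) hold for all large $k$. Let $\psi(t)=ct^{1-\theta}$.

If $\theta=0$, then (8) reads $bc\,s_k\ge1$, contrary to $s_k\to0$. So some $r_k$ must be zero, which proves (i).

If $\theta>0$, put $\tau=\max\{\theta,1/2\}$ and $C=\sqrt2+2bc$. For small $t>0$ we have $\Psi'(t)\le Ct^{-\tau}$, and hence $\Psi(t)\le Ct^{1-\tau}/(1-\tau)$. For large $k$, (9) and (10) therefore give

$$
r_k-r_{k+1}\ge C^{-2}r_k^{2\tau},\qquad \|x^k-x^*\|\le\frac{aC}{1-\tau}\,r_k^{1-\tau}. \tag{11}
$$

For $\theta\le1/2$, this says $r_{k+1}\le(1-C^{-2})r_k$ and $\|x^k-x^*\|\le2aC\sqrt{r_k}$, which proves (ii).

For $\theta>1/2$, the convexity of $t\mapsto t^{1-2\theta}$ gives

$$
r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)\,r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)C^{-2}.
$$

So $r_k^{1-2\theta}$ grows at least linearly in $k$, that is, $r_k=O(k^{-1/(2\theta-1)})$. The second inequality in (11) completes (iii). ∎

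### C. Proof of Theorem 4

Put $\varphi^*=\lim F(x^k)$, $r_k=F(x^k)-\varphi^*$ and $s_k=\sqrt{r_k-r_{k+1}}$. If some $r_k$ is zero, there is nothing to prove, so assume that all are positive. By Theorem 3(ii), $\{v^k\}$ is bounded. The computation of Step 1, with base point $v^k$ in place of $x^k$, then gives the second bound in (7).

For every limit point $x^*$ of $\{x^k\}$, the point $(x^*,g(x^*))$ is critical and has value $\varphi^*$. So $x^*$ is the center of an open ball on which (3) applies to $(x,g(x))$. Finitely many of these balls cover the compact set of limit points, and their union contains all late iterates.

Taking the largest of the corresponding constants $c$, we get $b\,s_k\,\psi'(r_{k+1})\ge1$ for all large $k$. Step 2 and the estimates of $r_k$ in Step 4 use nothing else. ∎
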